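\documentclass{article}
\usepackage{natbib}
\usepackage{times}
\usepackage{amsmath,amsfonts,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tup}[1]{\langle #1\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\title{Influence in Partial Datasets via Classifier Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An auditor sees the decisions of an unknown classifier on all but a $\delta$ fraction of its inputs. She measures the influence of each of the $n$ features by comparing inputs that differ in that feature alone. Can the data force influence that these comparisons miss? We show that every dataset is explained, up to error $O(\delta\sqrt n)$, by a single randomized classifier in which every feature has at most $1+\eta$ times its observed influence, for any fixed $\eta>0$. The labels, the missing inputs and the numbers of feature states are arbitrary, and the error bound is optimal up to a constant factor. As a result, the Kahn--Kalai--Linial theorem and Friedgut's junta theorem hold for observed influence up to the threshold $\delta\approx1/\sqrt n$. Finally, we use our theorem to prove a stability conjecture of Kahn and Park.
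\end{abstract}

\section{Introduction}
A lender is asked to show what drives its automated decisions. It releases a table of applicant profiles and outcomes, but some rows are absent: they never occurred, or went to manual review, or were withheld on purpose. An auditor looks for pairs of rows that differ in one feature and have different outcomes. She finds many such pairs for a few features, and hardly any for the rest. She would like to conclude that those few features explain the decisions.

\citet{datta2015influence} give an axiomatic foundation for this procedure. They show that the number $\chi_i$ of such pairs is, up to scaling, the only measure of the influence of feature $i$ that satisfies their dummy, symmetry and disjoint union axioms. Unlike classical power indices, their measure is defined on \emph{partial} datasets. They also identify its weakness: the relevant pairs may be absent, and they leave the treatment of such ``non-immediate'' influence as an open problem.

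The weakness appears even in datasets that are almost complete. Take the majority rule on an even number $n$ of binary features, and withhold the ties. This removes less than a $1/\sqrt n$ fraction of the profiles. The remaining labels are half zeros and half ones, so \emph{something} must influence them; yet $\chi_i=0$ for every $i$. Each of these zeros is defensible on its own, since for each $i$ there is a classifier that fits the data and ignores $i$. No classifier comes close to fitting the data while justifying all of them. We therefore ask:
\emph{when is there one classifier that explains a partial dataset and gives no feature more influence than was observed?}

When there is such a classifier, the data force no non-immediate influence. Any lower bound on a feature's influence, or on a weighted sum of influences, that is valid for all classifiers explaining the data is then already met by $\chi$.

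\paragraph{Our Contribution:} We show that the majority example is the worst case, up to a constant factor. Suppose that a $\delta$ fraction of the profiles is missing. For every $\eta\in(0,1]$ there is a randomized classifier, defined on all profiles, that disagrees with the data with probability $O(\eta^{-6}\delta\sqrt n)$, and in which each feature has at most $1+\eta$ times its observed influence (Section~\ref{sec:completion}). If $\delta=o(1/\sqrt n)$, there is a classifier with error $o(1)$ in which no influence increases at all. In comparison, filling in the missing labels arbitrarily can add order $\delta n$ to the total influence, which is unbounded in this range.

This transfers results about fully specified classifiers to partial datasets. As a case study we consider binary features (Section~\ref{sec:binary}). We show that when $\delta\sqrt n$ is small, a balanced dataset must reveal an influential feature, and that the features with large observed influence do explain the labels. We also prove Conjecture~1.10 of \citet{kahn2020}. We then extend the main theorem to groups of features, where a constant fraction of the data may be missing, to weighted datasets, and to more than two labels (Section~\ref{sec:extensions}).

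\subsection{Related Work}
Later work on influence in classification handles missing comparisons by querying the classifier~\citep{datta2016qii}, or by adopting different axioms~\citep{sliwinski2019}. \citet{davila2024} extend the original axioms to dependent features. Our objective is different: we keep the measure $\chi$, and determine how much data it needs.

The closest results come from isoperimetry on the discrete cube. When all observed influences are zero, our theorem is the classical statement that a set of measure $\delta$ can cut off measure at most $O(\delta\sqrt n)$~\citep{harper1966,talagrand1993}. \citet{kahn2020} initiated the study of the mixed case. In our notation, they prove that $\sum_i\chi_i+\delta n^{0.585}\ge\frac12$ when exactly half of the cube is labeled 1. \citet{durcik2026} replace $n^{0.585}$ with $\sqrt n$, as Kahn and Park had conjectured. These results compare the total observed influence with the least value allowed by the \emph{number} of positive labels. Ours produces a classifier close to the \emph{given} labels, controls every feature separately, and holds on every finite product space. It does not recover their constants. \citet{coladangelo2026} extend functions from a subset of the cube with control on the Dirichlet energy, under a local escape condition on the subset. We place no condition on the missing set other than its measure.

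Our proof borrows several ideas. The bound on first-order effects that produces $\sqrt n$ follows \citet{talagrand1993}. Applying order-preserving repairs to a random fraction $t$ of the coordinates, to gain a factor of $\sqrt t$, comes from the work of \citet{khot2018} on monotonicity testing. In the same area, \citet{black2023} sample cubes inside larger product spaces, and \citet{ferreira2024} studies a nonlinear smoothing of one coordinate that does not increase the energy of the others. The repair that we use is total variation denoising~\citep{rudin1992}, and its contraction property follows from the argument of \citet{crandall1980}.

\section{Completing a Dataset}\label{sec:completion}
Let $N=\{1,\dots,n\}$ be a set of features. Feature $i$ has a finite set of states $A_i$, with a probability distribution $\mu_i$ of full support. Let $A=\prod_iA_i$ and $\mu=\prod_i\mu_i$. We call $A$ a \emph{cube} if each $\mu_i$ is uniform on $\{0,1\}$. In expectations, $x$ is drawn from $\mu$, and $x^i$ is obtained from $x$ by redrawing the state of $i$ from $\mu_i$. We write $\partial_if=f(x)-f(x^i)$ and $s_+=\max\{s,0\}$. Norms and inner products are those of $L^2(\mu)$, and $C$ denotes absolute constants.

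A \emph{dataset} is a tuple $\G=\tup{N,B,v}$ with $B\subseteq A$ and $v:B\to[0,1]$. It is \emph{binary} if $v$ takes values in $\{0,1\}$. Its \emph{missing mass} is $\delta=\mu(A\setminus B)$.

\begin{definition}
The \emph{observed influence} of feature $i$ is
\[\chi_i(\G)=\E\big[\I(x,x^i\in B)\,|v(x)-v(x^i)|\big].\]
For a function $g:A\to\R$, the \emph{influence} of $i$ is $\chi_i(g)=\E|\partial_ig|$, and the \emph{error} of $g$ is $\err(g)=\E[\I(x\in B)\,|g(x)-v(x)|]$.
\end{definition}

When $\mu$ is uniform, $\chi_i(\G)$ is the measure of \citet{datta2015influence} divided by $|A||A_i|$. We regard $g:A\to[0,1]$ as a \emph{randomized classifier}: draw one threshold $s$ uniformly from $[0,1]$, and classify all profiles by $\I(g>s)$. The expected influence of $i$ is then $\chi_i(g)$, and the expected error on a binary dataset is $\err(g)$.

We start with a limit on what can be achieved. It applies to any classifier that merely keeps zero influences at zero.

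\begin{proposition}\label{prop:lower}
Let $0\le k\le n/2$, with $m=n-k$ even. There is a binary dataset on the cube with $\delta=\Theta(2^{-k}/\sqrt n)$ such that, if $\chi_i(g)=0$ whenever $\chi_i(\G)=0$, then $\err(g)\ge\delta\sqrt n/6$.
\end{proposition}
\begin{proof}
Let $Q$ be the subcube in which the first $k$ features equal 1. Label profiles outside $Q$ with 0. Label profiles in $Q$ by the majority of the last $m$ features, and omit the ties. Then $\delta=2^{-k}p$, where $p=2^{-m}\binom m{m/2}\le\min\{\frac12,\frac1{\sqrt m}\}$. The last $m$ features have no observed influence, so $g$ is constant on $Q$. Hence $\err(g)\ge2^{-k}(1-p)/2\ge\delta\sqrt m/4\ge\delta\sqrt n/6$.
\end{proof}

To prove a matching upper bound, we fix weights $\lambda_1,\dots,\lambda_n\ge0$ and study
\[I(g)=\sum_i\lambda_i\chi_i(g).\]
None of our constants will depend on the weights, which will allow us to remove them at the end. We relax $I$ using the Huber function, which charges small differences quadratically and large ones linearly. For $\tau>0$, it has the three equivalent forms
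\begin{equation}\label{eq:huber}
\begin{split}
h_{i,\tau}(z)&=\min_{c\in\R}\big\{\lambda_i|z-c|+\tau c^2\big\}
=\max_{|V|\le\lambda_i}\Big\{Vz-\frac{V^2}{4\tau}\Big\}\\
&=2\tau\int_0^{\lambda_i/(2\tau)}(|z|-s)_+\,ds.
\end{split}
\end{equation}
We represent a missing label by the interval of values that it might take.

\begin{definition}
A \emph{bracket} is a pair of functions $0\le\ell\le u\le1$ on $A$; its \emph{width} is $\E[u-\ell]$. Let $d_i$ be the distance between the intervals $[\ell(x),u(x)]$ and $[\ell(x^i),u(x^i)]$, which is zero if they intersect. The \emph{energies} of a function and of a bracket are
\[H_\tau(f)=\sum_i\E\,h_{i,\tau}(\partial_if),\qquad H_\tau(\ell,u)=\sum_i\E\,h_{i,\tau}(d_i).\]
\end{definition}
Note that $H_\tau$ with weights $\lambda$ equals $\tau$ times $H_1$ with weights $\lambda/\tau$; we refer to this as \emph{rescaling}. Our first step is a nonlinear analogue of the Efron--Stein inequality: a function of low energy is close to one of low influence.

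\begin{lemma}\label{lem:es}
For every $f:A\to\R$ and $\tau>0$,
\[\min_{g:A\to\R}\big\{I(g)+\theta\tau\|g-f\|^2\big\}\le H_\tau(f)\]
holds with $\theta=1$. If $A$ is a cube, it holds with $\theta=2$.
\end{lemma}
\begin{proof}
A \emph{flow} $V$ consists, for each $i$, of an antisymmetric function $V_i$ on pairs of profiles that agree outside $i$, with $|V_i|\le\lambda_i$. Let $q_i(x)=2\E[V_i(x,x^i)\mid x]$ and $q=\sum_iq_i$. Writing $V_i$ for $V_i(x,x^i)$, we have $\tup{q,g}=\sum_i\E[V_i\partial_ig]$, and $I(g)$ is the maximum of this expression over all flows. By the minimax theorem, the minimum in the lemma equals
\[\max_V\Big\{\sum_i\E[V_i\partial_if]-\frac{\|q\|^2}{4\theta\tau}\Big\}.\]
The expression in braces depends only on $q$. By the second form in~\eqref{eq:huber}, it suffices to show that every attainable $q$ is attained by a flow with $\theta\sum_i\E V_i^2\le\|q\|^2$.

Choose the flow that minimizes $\frac12\sum_i\E V_i^2$ among those attaining $q$. This is a convex program with linear constraints, so the constraint on $q$ has a Lagrange multiplier $\psi:A\to\R$. Thus $V$ minimizes $\sum_i\E[\frac12V_i^2-V_i\partial_i\psi]$ over all flows; that is, $V_i$ is $\partial_i\psi$ truncated to $[-\lambda_i,\lambda_i]$.

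Let $i\ne j$, and let $x^{ij}$ be the profile with both redrawn states. By antisymmetry, and the symmetry among the four profiles,
\[\tup{q_i,q_j}=\E\big[\big(V_i(x,x^i)-V_i(x^j,x^{ij})\big)\big(V_j(x,x^j)-V_j(x^i,x^{ij})\big)\big].\]
Each factor is zero or has the sign of $\psi(x)-\psi(x^i)-\psi(x^j)+\psi(x^{ij})$. Hence $\tup{q_i,q_j}\ge0$, and $\|q\|^2\ge\sum_i\|q_i\|^2$.

On a cube, $\|q_i\|^2=2\E V_i^2$ and we are done. In general, $\|q_i\|^2=4\E[V_i(x,x')V_i(x,x'')]$, where $x'$ and $x''$ are obtained by independently redrawing the state of $i$. Sort the three profiles by decreasing $\psi$. Let $a$ and $b$ be the flows from the first to the second and from the second to the third, and let $r$ be the flow from the first to the third. Then $0\le a,b\le r\le a+b$, so
\[4(ar+br-ab)\ge2r(a+b)\ge a^2+b^2+r^2.\]
The left side has expectation $3\|q_i\|^2$, and the right side has expectation $3\E V_i^2$.
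\end{proof}

The second step is the heart of the argument. It says that the two ends of a narrow bracket can be smoothed until they have hardly more energy than the bracket itself. For $\eta\in(0,1]$, let
\[\Psi_\eta(f)=\min_{g:A\to\R}\big\{H_1(g)+\eta^{-1}\|g-f\|^2\big\}.\]

\begin{proposition}\label{prop:smooth}
There is an absolute constant $K$ such that, for all weights, all $\eta\in(0,1]$, and every bracket $(\ell,u)$ of width $\delta$,
\begin{equation}\label{eq:smooth}
\Psi_\eta(\ell)+\Psi_\eta(u)\le2(1+\eta)H_1(\ell,u)+K\eta^{-5}\delta\sqrt n.
\end{equation}
\end{proposition}

The full proof is in Appendix~\ref{app}. The natural way to smooth a function is to average over a random set of features, but this can change the function drastically when its observed influences are large. We instead denoise the function on a random cube of lower dimension, and use inequality~\eqref{eq:smooth} itself to bound the cost of doing so. This shows that the best constant $K$ is at most $K/2$ plus an absolute constant.

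We can now prove our main result.

\begin{theorem}\label{thm:main}
For every dataset $\G$ with missing mass $\delta$ and every $\eta\in(0,1]$, there is a function $g:A\to[0,1]$ such that
\[\chi_i(g)\le(1+\eta)\chi_i(\G)\ \text{ for all }i\in N,\qquad\text{and}\qquad\err(g)\le C\eta^{-6}\delta\sqrt n.\]
\end{theorem}
\begin{proof}
Suppose first that $\G$ is binary. Let $\ell=u=v$ on $B$, and let $\ell=0$ and $u=1$ elsewhere. This bracket has width $\delta$, and $\E d_i=\chi_i(\G)$. Fix weights $\lambda$, and put $\Lambda=\sum_i\lambda_i\chi_i(\G)$ and $\tau=1/\eta$; then $H_\tau(\ell,u)\le\Lambda$. By Proposition~\ref{prop:smooth} and rescaling, there are $f\in\{\ell,u\}$ and a function $f'$ with
\[H_\tau(f')+\frac\tau\eta\|f'-f\|^2\le(1+\eta)\Lambda+K\eta^{-6}\delta\sqrt n.\]
Lemma~\ref{lem:es} gives $g_0$ with $I(g_0)+\tau\|g_0-f'\|^2\le H_\tau(f')$. Since $(a+b)^2\le(1+\eta)(a^2+b^2/\eta)$,
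\[I(g_0)+\tau\|g_0-f\|^2\le(1+\eta)^2\Lambda+2K\eta^{-6}\delta\sqrt n.\]
Let $g$ be $(1+\eta)g_0-\eta/2$, truncated to $[0,1]$. Then $I(g)\le(1+\eta)I(g_0)$. As $f$ takes only the values 0 and 1, and $s-\eta/2\le s^2/(2\eta)$ for all $s$,
\[|g-f|\le\big((1+\eta)|g_0-f|-\eta/2\big)_+\le(1+\eta)\tau(g_0-f)^2.\]
Since $f=v$ on $B$, we have shown that for every $\lambda\ge0$ there is $g\in[0,1]^A$ with
\begin{equation}\label{eq:game}
\err(g)+\sum_i\lambda_i\big(\chi_i(g)-(1+\eta)^3\chi_i(\G)\big)\le4K\eta^{-6}\delta\sqrt n.
\end{equation}
The left side is convex and continuous in $g$ and affine in $\lambda$, and $[0,1]^A$ is compact. By the minimax theorem, a single $g$ satisfies~\eqref{eq:game} for all $\lambda\ge0$. Setting $\lambda=0$ bounds its error, and letting $\lambda_i\to\infty$ gives $\chi_i(g)\le(1+\eta)^3\chi_i(\G)$. Replacing $\eta$ with $\eta/7$ proves the binary case.

For general $v$, let $g_s$ be the function obtained for the labels $\I(v>s)$, and take $g=\int_0^1g_s\,ds$; only finitely many labelings occur. The bounds follow from convexity and the identity $|a-b|=\int_0^1|\I(a>s)-\I(b>s)|\,ds$ for $a,b\in[0,1]$.
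\end{proof}

Minimizing $\err(g)$ subject to the influence constraints is a linear program of size polynomial in $|A|$, so finding $g$ does not require following the proof. We record two variants.

\begin{corollary}\label{cor:variants}
Let $\G$ have missing mass $\delta$.
\begin{enumerate}
\item[(a)] There is $g:A\to[0,1]$ with $\chi_i(g)\le\chi_i(\G)$ for all $i$, and $\err(g)\le C(\delta\sqrt n)^{1/7}$.
\item[(b)] If $\G$ is binary, then for all weights $\lambda$ and all $\eta\in(0,1]$ there is a deterministic classifier $g:A\to\{0,1\}$ with $I(g)\le(1+\eta)\sum_i\lambda_i\chi_i(\G)$ and $\err(g)\le C\eta^{-7}\delta\sqrt n$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a) we may assume $0<\delta\sqrt n\le1$. Apply Theorem~\ref{thm:main} with $\eta=(\delta\sqrt n)^{1/7}$ and divide $g$ by $1+\eta$, which adds at most $\eta$ to the error. For (b), apply the theorem with $\eta/3$ and choose a random threshold. By Markov's inequality, the influence bound fails with probability at most $\frac{1+\eta/3}{1+\eta}\le1-\frac\eta3$, and the error exceeds $4/\eta$ times its mean with probability at most $\frac\eta4$.
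\end{proof}

It is natural to hope that part (a) holds with error $O(\delta\sqrt n)$. The tribes function of \citet{benor1985} shows that it does not.

\begin{example}\label{ex:tribes}
Consider the cube with $m=2^w-1$ tribes of $w$ features each, and let $f=1$ if some tribe is \emph{full}, that is, all ones. Let $U_j$ be the set of profiles with exactly $j$ full tribes. Write $\nabla(g)=2^n\sum_i\chi_i(g)$, which is the sum of the absolute differences of $g$ along all edges.

Choosing a tribe, and non-full states for all other tribes, determines a $w$-dimensional subcube. These subcubes are edge-disjoint. Any two vertices of such a subcube are joined by $w$ edge-disjoint paths within it. So it contributes to $\nabla(g)$ at least $w$ times the difference between $g$ at its full vertex and the average of $g$ on its other $m$ vertices. Summing,
\[\nabla(g)\ge w\Big(\sum_{x\in U_1}g(x)-\sum_{x\in U_0}g(x)\Big),\]
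with equality for $g=f$. Now omit one profile, in which every tribe has exactly one zero. This hides $m$ edges on which $f$ changes. If no influence of $g$ exceeds its observed value, then $\nabla(g)\le\nabla(f)-m$, so $\sum_x|g(x)-f(x)|\ge m/w$. Thus $\err(g)\ge(m/w-1)\delta=\Omega(\delta n/\log^2n)$.
\end{example}

\section{Case Study: Binary Features}\label{sec:binary}
In this section $A$ is a cube and $\G$ is binary. Let $W$ and $L$ be the sets of profiles labeled 1 and 0, and write $\chi_i=\chi_i(\G)$. The number of edges between $W$ and $L$ is $2^n\sum_i\chi_i$.

We first extend the theorems of \citet{kkl1988}, \citet{talagrand1994} and \citet{friedgut1998} to observed influence. Part (b) is the guarantee that the auditor of the introduction was looking for.

\begin{theorem}\label{thm:kkl}
Let $p=\min\{\mu(W),\mu(L)\}$.
\begin{enumerate}
\item[(a)] We have $p\le C\sum_i\chi_i/\log(1/\chi_i)+C\delta\sqrt n$. In particular, if $\delta\le p/(2C\sqrt n)$, then some feature has observed influence $\Omega(p\log n/n)$.
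\item[(b)] Suppose that $\sum_i\chi_i\le M$ with $M\ge1$, and let $\beta\in(0,1]$. Let $J$ be the set of features with $\chi_i\ge e^{-CM/\beta}$. Some deterministic classifier that uses only the features in $J$ has error at most $\beta+C\delta\sqrt n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $g$ from Theorem~\ref{thm:main} with $\eta=1$, and let $D_ig(x)=\frac12(g(x)-g(x\oplus e_i))$. Then $|D_ig|\le1$ and $\|D_ig\|^2\le\|D_ig\|_1=\chi_i(g)\le2\chi_i$.

For (a), the inequality of \citet{talagrand1994} states that every real function on the cube satisfies
\[\Var g\le C\sum_i\frac{\|D_ig\|^2}{\log(e\|D_ig\|/\|D_ig\|_1)}.\]
Each term is increasing in $\|D_ig\|$, so $\Var g\le C\sum_i\chi_i/\log(1/\chi_i)$. On the other hand,
\[p/2\le\E[\I(x\in B)(v-\E g)^2]\le2\Var g+2\err(g).\]

For (b), let $g_J$ be the expectation of $g$ given the features in $J$. We follow Friedgut's argument. The Fourier weight of $g$ above degree $k$ is at most $\sum_i\|D_ig\|^2/k$. By hypercontractivity, the weight of any function $f$ up to degree $k$ is at most $3^k\|f\|_{4/3}^2$~\citep[Chapter~9]{odonnell2014}. Applying this to $D_ig$ for $i\notin J$,
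\[\|g-g_J\|^2\le\frac{2M}k+3^k\sum_{i\notin J}(2\chi_i)^{3/2}.\]
This is at most $\beta/8$ if $k=\lceil32M/\beta\rceil$ and the constant defining $J$ is large enough. The error of $\I(g_J>\frac12)$ is at most $4\E[\I(x\in B)(g_J-v)^2]\le\beta+8\err(g)$.
\end{proof}

Majority with its ties removed shows that the order $1/\sqrt n$ cannot be improved in either part.

Because the factor $1+\eta$ can be taken close to 1, we can also transfer results that depend on exact constants. A subcube of codimension $k$ has $k2^{n-k}$ boundary edges, the minimum for its size. \citet[Theorem~1.9]{kahn2020} show that a dataset that nearly attains this number is close to a subcube, provided that $k\in\{1,2\}$ and $\delta\le\eps n^{-\log_2(3/2)}$. We obtain this for all $k$, at the optimal order of $\delta$.

\begin{theorem}\label{thm:kp}
Fix $k\ge1$, and let $n\ge k$. Suppose that $|2^k\mu(W)-1|\le\eps$, that $\delta\le\eps/\sqrt n$, and that there are at most $(1+\eps)k2^{n-k}$ edges between $W$ and $L$. Then $\mu(W\triangle Q)=O_k(\eps)$ for some subcube $Q$ of codimension $k$.
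\end{theorem}
\begin{proof}
Implied constants depend on $k$, and we may assume that $\eps$ is small in terms of $k$. We use two known facts. Every set $U$ in the $n$-cube has at least $|U|\log_2(2^n/|U|)$ boundary edges. If it has at most $|U|(\log_2(2^n/|U|)+s)$, with $s$ below an absolute constant, then $|U\triangle Q|\le3s|U|$ for some subcube $Q$~\citep[inequality~(1) and Theorem~7]{ellis2011}.

Corollary~\ref{cor:variants}(b), with unit weights and $\eta=\eps^{1/8}$, gives a set $U$ with $\mu(U\triangle W)=O(\eps^{1/8})$ and at most $(1+O(\eps^{1/8}))k2^{n-k}$ boundary edges. Hence there is a subcube $Q$, necessarily of codimension $k$, with $\beta:=\mu(W\triangle Q)=O(\eps^{1/8})$.

We now improve this to $\beta=O(\eps)$. The features fixed by $Q$ divide the cube into $2^k$ cells. Of the $k2^{n-k}$ edges that leave $Q$, all but $k(\beta+\delta)2^n$ join $W$ to $L$. Therefore only $O(\beta+\eps)2^n$ edges between $W$ and $L$ lie inside cells. Call a profile \emph{wrong} if it is in $L\cap Q$ or in $W\setminus Q$. In some cell, the wrong profiles have relative measure between $\beta-\delta$ and $2^k\beta$. Apply Corollary~\ref{cor:variants}(b) with $\eta=1$ to this cell, whose missing mass is at most $2^k\delta$. If $\beta/\eps$ exceeds a large enough constant, we obtain a subset of the cell with relative measure $\Theta(\beta)$ and $O(\beta)2^n$ boundary edges within the cell. The first fact then gives $\beta\log(1/\beta)=O(\beta)$, which is impossible for small $\eps$.
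\end{proof}

This proves Conjecture~1.10 of \citet{kahn2020}. Its hypothesis on the missing set is that $\delta2^n$ is at most $\eps$ times the least vertex boundary of a set of size $|W|$, which implies $\delta=O(\eps/\sqrt n)$. Its remaining conclusion, that $W$ has $(1-O_k(\eps))2^{n-k}$ boundary edges in each of $k$ directions, is immediate from $\mu(W\triangle Q)=O_k(\eps)$.

\section{Extensions of the Completion Theorem}\label{sec:extensions}
The bound in Theorem~\ref{thm:main} is linear in $\delta$ and does not depend on the state spaces. These two properties yield the following extensions.

\subsection{Group Influence}
An audit may concern only $m$ disjoint groups of features, such as location, finances and demographics. Define the influence of a group by redrawing all of its features at once. Then all $m$ group influences can be kept within a factor of $1+\eta$ of their observed values, with error $C\eta^{-6}\delta\sqrt m$. Indeed, we treat each group as one feature, apply Theorem~\ref{thm:main} for each setting of the ungrouped features, and average the errors. Thus a dataset with missing mass $\delta$ supports a joint audit of order $1/\delta^2$ groups at any fixed accuracy, however large $n$ is.

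\subsection{Weighted Datasets}
\citet{datta2015influence} also define a weighted measure. Given a distribution $\nu$ on $B$, which need not be a product, its normalized form is
\[\chi_i^\nu(\G)=\E_{x\sim\nu}\big[\I(x^i\in B)\,|v(x)-v(x^i)|\big].\]
Let $\delta$ now be the total variation distance between $\nu$ and $\mu$. Then there is $g:A\to[0,1]$ with $\chi_i(g)\le(1+\eta)\chi_i^\nu(\G)$ for all $i$, and $\E_\nu|g-v|\le C\eta^{-6}\delta\sqrt n+2\delta$. To see this, apply Theorem~\ref{thm:main} to $B_s=\{x:\nu(x)>s\mu(x)\}$, and average the resulting functions over $s\in[0,1]$. The average missing mass is $\delta$, and the average observed influence is at most $\chi_i^\nu(\G)$. Measuring the error on $B$ rather than $B_s$, and under $\nu$ rather than $\mu$, costs at most $\delta$ each.

\subsection{Multiple Labels}
Suppose that $v$ takes values in a finite set $Y$, and that influence and error count changes of label. Then Theorem~\ref{thm:main} holds for a distribution over classifiers, with $2(1+\eta)$ in place of $1+\eta$ and no dependence on $|Y|$.

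For each $Z\subseteq Y$, let $g_Z$ be the function given by the theorem for the labels $\I(v\in Z)$. With $Z$ uniformly random, put $r_y(x)=2\E_Z|g_Z(x)-\I(y\in Z)|$, so that $r_y+r_{y'}\ge1$ for $y\ne y'$. Draw $s$ uniformly from $(0,\frac12)$. Give $x$ the label $y$ if $r_y(x)<s$, and a fixed default label if there is no such $y$. Between profiles $x$ and $x'$, each $r_y$ changes by at most $\Delta=2\E_Z|g_Z(x)-g_Z(x')|$. It follows that their labels differ only for $s$ in an interval of length at most $\Delta$, hence with probability at most $2\Delta$. Since $Z$ separates two given labels with probability $\frac12$, the influence bound follows. A profile $x\in B$ is mislabeled with probability at most $2r_{v(x)}(x)$, so the error is at most $4\E_Z\err(g_Z)$.

\section{Conclusions and Future Work}
We have located the point at which a partial dataset can start to force non-immediate influence. When the missing mass is $o(1/\sqrt n)$, the observed influences suffice to explain almost all of the data, whichever profiles were withheld. At order $1/\sqrt n$, they can all vanish on a balanced dataset.

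Our results concern datasets that cover most of the probability mass. Beyond the threshold, Proposition~\ref{prop:lower} shows that an audit of all features needs further assumptions or longer-range comparisons; we do not propose a measure for that regime.

Several quantitative questions remain. Our constants are very large, and we have not optimized the exponent in $\eta^{-6}$; Example~\ref{ex:tribes} shows only that some dependence on $\eta$ is needed. We also do not know whether a deterministic classifier can satisfy all $n$ influence bounds at once, or whether the theorem extends to the general pseudo-distances of \citet{datta2015influence}.

\appendix
\section{Proof of Proposition~\ref{prop:smooth}}\label{app}
We construct a smoothing operator $P$, bound the effect of applying it once, and then iterate. The construction depends on two parameters $\rho,t\in(0,1)$, which we choose later.

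For $S\subseteq N$, consider the cube $\{0,1\}^S$ with weights $(\lambda_i)_{i\in S}$. For a real function $F$ on this cube, let
\[M(F)=\min_G\big\{I(G)+2\rho\|G-F\|^2\big\},\]
and let $TF$ be the minimizer, which is unique by strict convexity.

\begin{lemma}\label{lem:T}
The map $T$ fixes constants, commutes with adding constants and with reflections of the cube, and preserves means and order. Moreover, if $\varphi(s)=h_{i,\tau}(s_+)$ for some $i\in N$ and $\tau>0$, then
\begin{equation}\label{eq:contract}
\sum_z\varphi\big(TF(z)-TF'(z)\big)\le\sum_z\varphi\big(F(z)-F'(z)\big).
\end{equation}
\end{lemma}
\begin{proof}
The functional $I$ vanishes on constants, and is invariant under adding constants and under reflections. This gives the claims about constants, reflections and means. For order, let $F\le F'$, $G=TF$ and $G'=TF'$. Replacing $(G,G')$ with $(\min\{G,G'\},\max\{G,G'\})$ does not increase $I(G)+I(G')$, as one checks edge by edge. It does not increase $\|G-F\|^2+\|G'-F'\|^2$ either: at a point where $G>G'$, the change is $2(G-G')(F-F')\le0$. By uniqueness, $G\le G'$.

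Now let $F$ and $F'$ be arbitrary. Since $T$ preserves order and means,
\[\sum_z(TF-TF')_+\le\sum_z\big(T\max\{F,F'\}-TF'\big)=\sum_z(F-F')_+.\]
Replace $F'$ with $F'+s$ and integrate over $s$, using the third form in~\eqref{eq:huber}.
\end{proof}

Let $\omega=(S,y)$, where $S$ contains each feature independently with probability $t$, and $y$ is drawn independently from $\mu$. For $x\in A$, define $\pi_x:\{0,1\}^S\to A$ as follows: $\pi_x(z)$ has state $y_i$ if $i\in S$ and $z_i=1$, and state $x_i$ otherwise. For $f:A\to[0,1]$, put
\[\Gamma_f(x,\omega)=T(f\circ\pi_x)(0),\qquad Pf(x)=\E_\omega\Gamma_f(x,\omega).\]
Both take values in $[0,1]$.

We will repeatedly use the following \emph{exchange symmetry}. Fix $S$ and $z\in\{0,1\}^S$. Exchanging $x_j$ and $y_j$ for all $j$ with $z_j=1$ preserves the distribution of $(x,y)$, and composes $\pi_x$ with the reflection that takes $0$ to $z$. Since $T$ commutes with reflections, all vertices of the cube play the same role once we average over $x$ and $y$. In particular, $\E[\Gamma_f\mid S]=\E f$.

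\begin{lemma}\label{lem:P}
If $(\ell,u)$ is a bracket, then $(P\ell,Pu)$ is a bracket of the same width, and $H_\tau(P\ell,Pu)\le H_\tau(\ell,u)$ for all $\tau>0$.
\end{lemma}
\begin{proof}
The first claim holds because $P$ preserves order and means. For the second, fix $i$, and let $x'=x^i$ and $\varphi(s)=h_{i,\tau}(s_+)$. For every bracket, $\E h_{i,\tau}(d_i)=2\E\varphi(\ell(x)-u(x'))$. By Jensen's inequality, it therefore suffices to show that, for each fixed $S$,
\begin{equation}\label{eq:mono}
\E\varphi\big(\Gamma_\ell(x,\omega)-\Gamma_u(x',\omega)\big)\le\E\varphi\big(\ell(x)-u(x')\big).
\end{equation}
Apply~\eqref{eq:contract} to $F=\ell\circ\pi_x$ and $F'=u\circ\pi_{x'}$. If $i\in S$, discard the terms with $z_i=1$ from both sides. This is allowed: on the left they are nonnegative, and on the right they vanish, since $\pi_x(z)=\pi_{x'}(z)$ and $\ell\le u$. For each remaining $z$, the exchange involves only features on which $x$ and $x'$ agree, so it preserves the distribution of $(x,x',y)$. Hence each remaining term has the same expectation as the term $z=0$ on its side, and~\eqref{eq:mono} follows.
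\end{proof}

The next lemma concerns a single pair of neighboring profiles. Treating both ends of the bracket together lets us pay only for the \emph{shorter} of the two intervals.

\begin{lemma}\label{lem:edge}
Fix $i$, write $h_\tau=h_{i,\tau}$ and $D=h_1-h_\rho$, and let $\zeta\in(0,1]$. Let $[p,q]$ and $[p',q']$ be intervals at distance $d$, and let $m$ be the smaller of their lengths. Suppose that $z=p-p'=a+c$ and $z'=q-q'=a'+c'$. Then
\[h_1(z)+h_1(z')\le(1+\zeta)\Big[\lambda_i(|a|+|a'|)+\rho(c^2+c'^2)+2D(d)+4m|c|\Big]+\frac4\zeta(c-c')^2.\]
\end{lemma}
\begin{proof}
Let $z_0$ be the point closest to zero in the segment between $z$ and $z'$. We claim that $|z_0|\le d+m$. This is clear if $zz'\le0$. Otherwise, by symmetry, assume $z,z'>0$. Since $p-q'\le d$, we have $z\le d+(q'-p')$ and $z'\le d+(q-p)$, which gives the claim.

Let $e=|c-c'|$ and $r=\min\{|z_0|,|c|,|c'|\}$. Then
\[(|z|-r)_++(|z'|-r)_+\le|a|+|a'|+e.\]
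Indeed, if $r=|z_0|$, the left side equals $|z-z'|$. If $r=|c|$, its terms are at most $|a|$ and $|a'|+e$; the case $r=|c'|$ is symmetric. Consequently,
\[(|z|-r-e)_++(|z'|-r-e)_+\le|a|+|a'|.\]
As $h_1$ is even, nondecreasing on $[0,\infty)$ and $\lambda_i$-Lipschitz,
\[h_1(z)+h_1(z')\le\lambda_i(|a|+|a'|)+2h_1(r+e).\]
The first form in~\eqref{eq:huber} gives $h_1(r+e)\le(1+\zeta)h_1(r)+2e^2/\zeta$. For $s\ge0$, we have $D'(s)=\min\{2s,\lambda_i\}-\min\{2\rho s,\lambda_i\}\in[0,2s]$. Since $r\le d+m$, it follows that $D(r)\le D(d)+2mr$. Thus
\[2h_1(r)=2h_\rho(r)+2D(r)\le\rho(c^2+c'^2)+2D(d)+4m|c|.\]
Combining these bounds proves the lemma.
\end{proof}

Fix an integer $n_0$. From now on, let $K$ be the least nonnegative constant for which~\eqref{eq:smooth} holds on all product spaces with $n\le n_0$ features, for all weights, brackets and $\eta$. This constant is finite. Indeed, $h_{i,1}$ is 2-Lipschitz on $[0,1]$, and $|\partial_i\ell|$ exceeds $d_i$ by at most the sum of the lengths of the two intervals. Hence $\Psi_\eta(\ell)\le H_1(\ell)\le H_1(\ell,u)+4n\delta$, and likewise for $u$, so $K\le8\sqrt{n_0}$. Our task is to bound $K$ independently of $n_0$.

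Given $\zeta\in(0,\frac18]$, we set
\[\sigma=\frac1{16\cdot9^5},\qquad\rho=\sigma^2\zeta^4,\qquad t=\sigma^2\zeta^8,\]
so that $\rho/\sqrt t=\sigma$ and $t/\rho=\zeta^4$.

\begin{lemma}\label{lem:step}
Let $(\ell,u)$ be a bracket of width $\delta$ on a space with $n\le n_0$ features. Put
\[\eps=\delta\sqrt n,\qquad Z=4\sigma K\zeta^{-5}\eps,\qquad R=2(1+4\zeta)H_\rho(\ell,u)+Z.\]
Then
\begin{align}
\|P\ell-\ell\|^2+\|Pu-u\|^2&\le\zeta^4R/4,\label{eq:move}\\
H_1(P\ell)+H_1(Pu)&\le(1+\zeta)\big[R+2H_1(P\ell,Pu)-2H_\rho(P\ell,Pu)\big]+\frac{32\eps}{\sigma\zeta^5}.\label{eq:energy}
\end{align}
\end{lemma}
\begin{proof}
\emph{The cost of denoising.} On a cube, Lemma~\ref{lem:es} with $\theta=2$, applied to the minimizer in $\Psi_\zeta(F)$, gives
\[\min_G\big\{I(G)+2\|G-F\|^2\big\}\le(1+2\zeta)\Psi_\zeta(F).\]
Here we used $(a+b)^2\le(1+2\zeta)(a^2+b^2/(2\zeta))$. Let $F_f=f\circ\pi_x$. The definition of $K$ applies to the bracket $(F_\ell,F_u)$, and $(1+2\zeta)(1+\zeta)\le1+4\zeta$. After rescaling, we obtain
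\[M(F_\ell)+M(F_u)\le2(1+4\zeta)H_\rho(F_\ell,F_u)+2\rho K\zeta^{-5}\sqrt{|S|}\;\E_z[F_u-F_\ell].\]
Now average over $x$ and $\omega$. Feature $i$ belongs to $S$ with probability $t$, and redrawing $z_i$ changes it with probability $\frac12$. The endpoints of the resulting edge are distributed as $(x,x^i)$. Hence $\E H_\rho(F_\ell,F_u)=\frac t2H_\rho(\ell,u)$. Given $S$, the expected width is $\delta$, and $\E\sqrt{|S|}\le\sqrt{tn}$. Therefore
\begin{equation}\label{eq:upper}
\frac2t\,\E\big[M(F_\ell)+M(F_u)\big]\le R.
\end{equation}

\emph{Splitting the differences.} Let $f\in\{\ell,u\}$. For profiles $x,x'$ that agree outside $i$, define
\[P_if(x,x')=\E_\omega\big[\Gamma_f(x,\omega)\mid i\in S,\ y_i=x_i'\big],\qquad\gamma_i^f(x,x')=Pf(x)-P_if(x,x').\]
With $x'=x^i$, we have $\partial_iPf=a_i^f+c_i^f$, where
\[a_i^f=P_if(x,x')-P_if(x',x),\qquad c_i^f=\gamma_i^f(x,x')-\gamma_i^f(x',x).\]
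The two terms of $a_i^f$ refer to the same cubes, reflected in direction $i$. Thus
\[a_i^f=\E_\omega\big[TF_f(0)-TF_f(e_i)\mid i\in S,\ y_i=x_i'\big].\]
By Jensen's inequality and exchange symmetry,
\begin{equation}\label{eq:a}
\sum_i\lambda_i\E|a_i^f|\le\frac2t\,\E I(TF_f).
\end{equation}

For fixed $x$, $\Gamma_f(x,\omega)$ is a function of the independent variables $\omega_i=(\I(i\in S),y_i)$. Its variance is at least $\sum_i\Var\E[\Gamma_f\mid\omega_i]$, by orthogonality. Keeping only the event $i\in S$ in the $i$-th term gives
\begin{equation}\label{eq:bessel}
t\sum_i\E\big[\gamma_i^f(x,x^i)^2\mid x\big]\le\Var_\omega\Gamma_f(x,\omega)\qquad\text{for every }x.
\end{equation}
Since $\E(c_i^f)^2\le4\E(\gamma_i^f)^2$, exchange symmetry and~\eqref{eq:bessel} yield
\[\E\|TF_f-F_f\|^2=\E\big(\Gamma_f(x,\omega)-f(x)\big)^2\ge\|Pf-f\|^2+\frac t4\sum_i\E(c_i^f)^2.\]
Substituting this and~\eqref{eq:a} into~\eqref{eq:upper}, we get
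\begin{equation}\label{eq:budget}
\sum_{f\in\{\ell,u\}}\Big(\sum_i\E\big[\lambda_i|a_i^f|+\rho(c_i^f)^2\big]+\frac{4\rho}t\|Pf-f\|^2\Big)\le R.
\end{equation}
This implies~\eqref{eq:move}.

\emph{The energy after smoothing.} Let $w=Pu-P\ell$, so that $\E w=\delta$, and let $m_i=\min\{w(x),w(x^i)\}$. We have
\[m_i|c_i^\ell|\le w(x)|\gamma_i^\ell(x,x^i)|+w(x^i)|\gamma_i^\ell(x^i,x)|,\]
and the two terms on the right have the same distribution. The variance in~\eqref{eq:bessel} is at most $\frac14$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cross}
\sum_i\E\big[m_i|c_i^\ell|\big]\le2\,\E\Big[w(x)\sqrt{\tfrac n{4t}}\Big]=\frac\eps{\sqrt t}.
\end{equation}
Next, the argument for~\eqref{eq:bessel} also applies to $\Gamma_u-\Gamma_\ell$. This function takes values in $[0,1]$, so its variance is at most its mean $w(x)$. Hence $\sum_i\E(\gamma_i^u-\gamma_i^\ell)^2\le\delta/t$. The same sum is at most $2n\delta$, because $\gamma_i^u-\gamma_i^\ell$ is the difference of two $[0,1]$-valued variables of mean $\delta$. Taking the geometric mean of the two bounds,
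\begin{equation}\label{eq:diff}
\sum_i\E(c_i^u-c_i^\ell)^2\le4\delta\sqrt{2n/t}\le\frac{6\eps}{\sqrt t}.
\end{equation}
Finally, apply Lemma~\ref{lem:edge} to the intervals of $(P\ell,Pu)$ at $x$ and $x^i$, with $(a,c)=(a_i^\ell,c_i^\ell)$ and $(a',c')=(a_i^u,c_i^u)$. Take expectations and sum over $i$. The first two terms in the square brackets contribute at most $R$, by~\eqref{eq:budget}. The terms $D(d)$ sum to $H_1(P\ell,Pu)-H_\rho(P\ell,Pu)$. By~\eqref{eq:cross} and~\eqref{eq:diff}, the rest is at most $(8+24/\zeta)\eps/\sqrt t\le32\eps/(\sigma\zeta^5)$. This proves~\eqref{eq:energy}.
\end{proof}

The bound~\eqref{eq:energy} is good whenever smoothing barely decreases $H_\rho$. Since $H_\rho$ never increases and is nonnegative, this must happen within a few steps.

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Let $(\ell,u)$ be a bracket on a space with $n\le n_0$ features, and let $\eta\in(0,1]$. Set $k=\lceil8/\eta\rceil$ and $\zeta=1/k$, so that $\eta/9\le\zeta\le\eta/8$. Let $\ell_j=P^j\ell$, $u_j=P^ju$ and $H=H_1(\ell,u)$.

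By Lemma~\ref{lem:P}, all of these brackets have the same width, and so the same values of $\eps$ and $Z$. Moreover, $H_\rho(\ell_j,u_j)\le H_1(\ell_j,u_j)\le H$. Hence there is $0\le j<k$ with
\[H_\rho(\ell_j,u_j)-H_\rho(\ell_{j+1},u_{j+1})\le\zeta H.\]
Applying~\eqref{eq:energy} to $(\ell_j,u_j)$,
\[H_1(\ell_{j+1})+H_1(u_{j+1})\le(1+\zeta)\big[2(1+5\zeta)H+Z\big]+\frac{32\eps}{\sigma\zeta^5}.\]
At every step $R\le3H+Z$. By~\eqref{eq:move} and the Cauchy--Schwarz inequality,
\[\frac1\eta\big(\|\ell_{j+1}-\ell\|^2+\|u_{j+1}-u\|^2\big)\le\frac{k^2\zeta^4}{4\eta}(3H+Z)\le\frac\zeta{32}(3H+Z).\]
Adding the last two inequalities, and using $\zeta\le\frac18$, we obtain
\begin{align*}
\Psi_\eta(\ell)+\Psi_\eta(u)&\le2(1+8\zeta)H+2Z+\frac{32\eps}{\sigma\zeta^5}\\
&\le2(1+\eta)H+9^5\Big(8\sigma K+\frac{32}\sigma\Big)\eta^{-5}\eps\\
&=2(1+\eta)H+\frac{K+18^{10}}2\,\eta^{-5}\delta\sqrt n.
\end{align*}
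The space, weights, bracket and $\eta$ were arbitrary, so the minimality of $K$ gives $K\le(K+18^{10})/2$. Since $K$ is finite, $K\le18^{10}$. This bound does not depend on $n_0$, which proves the proposition.
\end{proof}

\end{document}
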